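\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage[all]{xy}

\renewenvironment{proof}{\par\noindent\textsc{Proof}\quad}{\hfill$\Box$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\Kh}{\mathcal{K}h}
\newcommand{\Khm}{\mathcal{K}hm}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sig}{\mathcal{C}}
\newcommand{\Act}{\mathbf{\Sigma}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\SK}{\mathbb{SKH}(\Sig)}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\Use}{\mathrm{Use}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\Mt}{\mathsf{Mt}}
\newcommand{\Len}{\mathsf{Len}}
\newcommand{\Lab}{\mathtt{L}}
\newcommand{\cond}[1]{\ulcorner #1\urcorner}
\newcommand{\ax}[1]{\texttt{#1}}

\title{Achieving while complying:}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Axiomatizing knowing how with regular constraints}
\institute{}

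\begin{document}
\maketitle

\begin{abstract}
Li and Wang gave a sound and strongly complete axiomatization of knowing how to reach a goal while keeping a condition true on the way. We extend their theorem to regular constraints on the executions of a plan, over transition systems with a countably infinite set of actions. Every finite set of such constraints has a finite, sound and strongly complete axiomatization once one further regular constraint is added. No addition is needed under a closure condition, which holds for the operator of Li and Wang and for its variant with plans that may abort. In general, neither the extra constraint nor regularity can be dropped.
\end{abstract}

\section{Introduction}
Logics of knowing how treat an agent's abilities as a form of knowledge. In Wang's logic \cite{Wang15,Wang18}, $\Kh(\psi,\phi)$ is true in a labelled transition system if some sequence of actions leads from every $\psi$-state only to $\phi$-states and cannot get stuck. Li and Wang \cite{LW17} studied the ternary operator $\Khm(\psi,\chi,\phi)$, which also requires $\chi$ at all intermediate states. Their main theorem is that a finite system $\mathbb{SKHM}$ is sound and strongly complete for it.

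Other variants have been axiomatized one at a time. Plans may abort \cite{Li17}, skip actions \cite{XWang19}, or be indistinguishable from one another \cite{AFSV}. On the computational side, satisfiability for the binary operator is NP-complete \cite{ABCCDF}, and model checking has been studied with budgets and regular sets of plans \cite{DF23}. For constraints on the states visited by a linear plan, the closest completeness result we know of is still that of \cite{LW17}.

The operator $\Khm$ applies one test to all intermediate states, whereas many requirements concern the order or number of events. In the model below, both $ab$ and $aaa$ lead from $p$ to $q$. Only $aaa$ respects the rule that a door which has been opened ($o$) must later be relocked ($r$).
$$\xymatrix{s_1:p\ar[r]|a&s_2:o\ar[r]|a\ar@/^1.3pc/[rr]|b&s_3:r\ar[r]|a&s_4:q}$$
In planning, such requirements are called temporally extended goals \cite{BK98}. They are commonly written in the logics $\mathrm{LTL}_f$ and $\mathrm{LDL}_f$, which define regular languages \cite{DV13}. We therefore attach a knowing how operator to every language of executions. With a universal modality and a countably infinite set of actions, we prove the following.
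\begin{enumerate}
\item Every finite \emph{resumable} set of constraints has a finite, sound and strongly complete axiomatization (Theorems~\ref{thm:sound} and~\ref{thm:complete}). Resumability says that what remains of a task after part of a plan has been executed can again be expressed as a task. The logic of \cite{LW17} is one instance. Its variant with aborting plans, along the lines suggested in the conclusions of \cite{LW17}, is another.
\item Every finite set of regular constraints becomes resumable when one regular constraint is added. Conversely, finite resumable sets contain only regular constraints (Proposition~\ref{prop:regular}).
\item The added constraint cannot always be avoided. The logic of $\Khm$ together with ``in a number of steps other than five'' has no finite axiomatization (Theorem~\ref{thm:nonfinite}).
\item Regularity cannot be dropped. The logic of $\Khm$ with operators for plan lengths in $H\subseteq\Nat$ and outside $H$ has a sound and strongly complete finitary system exactly when $H$ is ultimately periodic (Theorem~\ref{thm:periodic}).
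\end{enumerate}

Section~\ref{sec:logic} sets up the logics and their proof systems. Section~\ref{sec:completeness} proves completeness, Section~\ref{sec:limits} proves the negative results, and Section~\ref{sec:conclusions} lists open questions.

\section{The Logic}\label{sec:logic}
Fix countably infinite sets $\mathbf P$ of proposition letters and $\Act$ of actions.\footnote{The canonical model of \cite{LW17} also uses infinitely many actions.}

\begin{definition}[Constraint]
A \emph{trace} over a non-empty set $W$ is a word $w_0\dots w_k$ (a \emph{complete} trace) or $w_0\dots w_k\dagger$ (an \emph{aborted} trace), where $k\geq0$ and $w_i\in W$. A \emph{constraint} of arity $d\geq 1$ is a set $C$ of traces over $\{0,1\}^d$. It is \emph{regular} if it is a regular language. A \emph{signature} $\Sig$ is a non-empty set of constraints.

For $A,A_1,\dots,A_d\subseteq W$, the \emph{task} $C(A;A_1,\dots,A_d)$ is the set of traces over $W$ that either begin outside $A$, or become members of $C$ when each $w\in W$ is replaced by its vector of memberships in $A_1,\dots,A_d$. It is a \emph{$\Sig$-task} if $C\in\Sig$.
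\end{definition}

\begin{definition}[Language]
The formulas $\phi$ and \emph{task terms} $\alpha$ over $\Sig$ are given by
$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\U\phi\mid\Kh\,\alpha,\qquad \alpha::=C(\phi;\phi_1,\dots,\phi_d),$$
where $p\in\mathbf P$ and $C\in\Sig$ has arity $d$.
\end{definition}

\begin{definition}[Model]
A model $\M=(\mathcal S,\mathcal R,\mathcal V)$ has a non-empty set $\mathcal S$ of states, a relation $\mathcal R(a)\subseteq\mathcal S\times\mathcal S$ for each $a\in\Act$, and a valuation $\mathcal V:\mathcal S\to2^{\mathbf P}$. It is \emph{deterministic} if each $\mathcal R(a)$ is a partial function.

Let $\sigma=a_1\dots a_n\in\Act^*$ be a plan and let $s_0\xrightarrow{a_1}\cdots\xrightarrow{a_k}s_k$. If $k=n$, then $s_0\dots s_k$ is a \emph{run} of $\sigma$. If $k<n$ and $s_k$ has no $a_{k+1}$-successor, then $s_0\dots s_k\dagger$ is a run of $\sigma$. The set of all runs of $\sigma$ is $\Run(\sigma)$.
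\end{definition}

\begin{definition}[Semantics]
Letters and Boolean connectives are interpreted as usual. Let $\phi^\M$ be the set of states satisfying $\phi$, and let $\alpha^\M$ be the task obtained by replacing each argument $\phi$ of $\alpha$ by $\phi^\M$. Then:
$$\begin{array}{|lcl|}\hline
\M,s\vDash\U\phi&\iff&\phi^\M=\mathcal S\\
\M,s\vDash\Kh\,\alpha&\iff&\Run(\sigma)\subseteq\alpha^\M\text{ for some }\sigma\in\Act^*\\\hline
\end{array}$$
Such a plan $\sigma$ is a \emph{witness} for $\alpha$.
\end{definition}

We specify some constraints by saying which traces beginning in $A$ belong to their tasks.
\begin{itemize}
\item $\Mt(A;B,G)$ admits the complete traces $w_0\dots w_k$ with $w_k\in G$ and $w_i\in B$ for $0<i<k$. Thus $\Kh\,\Mt(\psi;\chi,\phi)$ is the formula $\Khm(\psi,\chi,\phi)$ of \cite{LW17}. When $\Mt$ is present, $\U\phi$ is definable as $\Khm(\neg\phi,\top,\bot)$.
\item $\Mt^w(A;B,G)$ admits these traces, and also the aborted traces $w_0\dots w_k\dagger$ with $w_k\in G$ and $w_i\in B$ for $0<i\leq k$.
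\item Omitting $B$ from $\Mt$ and $\Mt^w$ gives the binary operators of \cite{Wang15} and \cite{Li17}.
\item For $H\subseteq\Nat$, $\Len_H(A;G)$ admits the complete traces $w_0\dots w_k$ with $k\in H$ and $w_k\in G$. We write $\Kh_H(\psi,\phi)$ for $\Kh\,\Len_H(\psi;\phi)$.
\end{itemize}

We use the following notation for sets $X,Y$ of traces over $W$.
\begin{itemize}
\item $I_n$ consists of all complete traces $w_0\dots w_n$ and all aborted traces $w_0\dots w_k\dagger$ with $k<n$.
\item $X|_j=\{x|_j\mid x\in X\}$. Here $x|_j$ consists of the first $j+1$ letters of $x$, counting $\dagger$ as a letter, or is $x$ itself if $x$ is shorter.
\item $X;Y$ consists of the aborted traces in $X$ and the \emph{joins} $uwv$ of a complete trace $uw\in X$ with a trace $wv\in Y$, where $w\in W$.
\item $X$ is \emph{total} if every $w\in W$ begins a trace in $X$. A \emph{behaviour of length $n$} is a total subset of $I_n$.
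\end{itemize}
Composition is associative and monotone, with unit $I_0$. If $X$ and $Y$ are behaviours of lengths $n$ and $m$, then $X;Y$ is one of length $n+m$, and $X|_j$ is one of length $j$ for $j\leq n$. In a model, $\Run(\sigma)$ is a behaviour of length $|\sigma|$. Writing $\sigma_j$ for the prefix of $\sigma$ of length $j$, we have
\begin{equation}\label{eq:run}
\Run(\sigma_j)=\Run(\sigma)|_j,\qquad\Run(\sigma\sigma')=\Run(\sigma);\Run(\sigma').
\end{equation}

The next notion is a semantic relative of goal progression \cite{BK98}.

\begin{definition}[Resumability]
$\Sig$ is \emph{resumable} if the following holds over every finite non-empty set $W$. Whenever $X,Y$ are behaviours of positive length and $K$ is a $\Sig$-task with $X;Y\subseteq K$, there is a $\Sig$-task $K'$ with $Y\subseteq K'$ and $X;K'\subseteq K$.
\end{definition}

When checking $X;K'\subseteq K$ we may ignore the aborted traces of $X$, since they already belong to $X;Y$.

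\begin{proposition}\label{prop:examples}
Every signature formed from $\Mt$, $\Mt^w$ and their binary versions is resumable.
\end{proposition}
\begin{proof}
Let $X;Y\subseteq K=C(A;B,G)$, where $C$ is $\Mt$ or $\Mt^w$. The binary versions are the case $B=W$. Let $E$ be the set of last letters of the complete traces in $X$ that begin in $A$, and put $K'=C(E;B,G)$.

Take a complete trace $x=w_0\dots w_n\in X$ with $w_0\in A$. Some trace in $Y$ begins with $w_n$, and it either aborts or makes a step. Its join with $x$ is in $K$, so $w_1,\dots,w_n\in B$. Consequently, for any trace $y$ beginning with $w_n$, the join of $x$ with $y$ is in $K$ iff $y\in K'$. This gives both $Y\subseteq K'$ and $X;K'\subseteq K$.
\end{proof}

\begin{proposition}\label{prop:regular}
\begin{enumerate}
\item From automata for a finite signature $\Sig$ of regular constraints, one can compute a regular constraint $D$ such that $\Sig\cup\{D\}$ is resumable.
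\item Every constraint in a finite resumable signature is regular.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Let $d$ be the largest arity in $\Sig$. For each $C\in\Sig$ take a complete deterministic automaton for $C$ over $\{0,1\}^d\cup\{\dagger\}$ which ignores surplus coordinates, with initial state $q_C$. Let $Q$ be the disjoint union of the state sets and $F$ the set of accepting states. Given $\bar A=(A_1,\dots,A_d)$, words over $W\cup\{\dagger\}$ act on $Q$ through membership vectors. Define $D$, of arity $d+|Q|$, by
$$wv\in D(A;\bar A,(P_q)_{q\in Q})\iff q\cdot v\in F\text{ for every $q$ with }w\in A\cap P_q,$$
where $wv$ is a trace with first letter $w$. Running $|Q|$ automata in parallel shows that $D$ is regular.

Taking $P_q=\{w\mid q_C\cdot w=q\}$ shows that every $\Sig$-task is a $\{D\}$-task. So it suffices to consider $X;Y\subseteq K=D(A;\bar A,(P_q)_q)$. For $q'\in Q$, let $P'_{q'}$ be the set of all $w_n$ such that, for some complete $w_0\dots w_n\in X$ and some $q$, we have $w_0\in A\cap P_q$ and $q\cdot w_1\dots w_n=q'$. Put $K'=D(W;\bar A,(P'_q)_q)$. A trace $y$ is in $K'$ iff every join of a complete trace of $X$ with $y$ is in $K$. Hence $Y\subseteq K'$ and $X;K'\subseteq K$.

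(2) Let $\Sig$ be finite and resumable, and let $C\in\Sig$ have arity $d$. Put $W=\{0,1\}^d$, and let $A_i$ be the set of vectors whose $i$th entry is $1$. Suppose that $uv\in C$, where $u=w_0\dots w_n\in W^*$, $n\geq1$, and $v$ is non-empty. Extend $\{u\}$ and $\{w_nv\}$ to behaviours $X$ and $Y$ of positive length by adding traces with other first letters. Then $X;Y\subseteq C(\{w_0\};A_1,\dots,A_d)$. Resumability gives a $\Sig$-task $K'$ with
$$v\in w_n^{-1}K'\subseteq u^{-1}C,$$
where $u^{-1}C=\{z\mid uz\in C\}$. Thus $u^{-1}C$ is, apart from the empty word, a union of sets of the form $w^{-1}K'$. There are finitely many such sets, because there are finitely many $\Sig$-tasks over $W$. Quotients by words containing $\dagger$ are $\emptyset$ or $\{\epsilon\}$. So $C$ has finitely many left quotients, and is regular by the Myhill--Nerode theorem.
\end{proof}

The axioms of $\mathbb{SKHM}$ use premises such as $\U(r\to o)$ to say that two tasks fit together. We now construct such premises in general.

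\begin{proposition}\label{prop:transfer}
Let $t:W\to T$ be surjective, and extend it letterwise to traces. Then $t^{-1}$ maps $I_n$ over $T$ to $I_n$ over $W$, and $C(A;A_1,\dots,A_d)$ to $C(t^{-1}A;t^{-1}A_1,\dots,t^{-1}A_d)$. It commutes with intersection, composition and $|_j$. It preserves and reflects inclusion and totality.
\end{proposition}
\begin{proof}
The claims on $I_n$, tasks and intersection are immediate. For composition, split a trace and its image at the same position. The other claims hold because, by surjectivity, every lift of a prefix of a trace over $T$ extends to a lift of the whole trace.
\end{proof}

An \emph{expression} is built from task terms and the symbols $I_n$ by intersection, composition and $|_j$. A \emph{condition} has the form ``$X\subseteq Y$'' or ``$X$ total'', for expressions $X,Y$. Suppose that each formula $\theta$ is assigned a subset $\theta^W$ of a non-empty set $W$, in a way that respects the Boolean connectives. Then each expression $X$ denotes a set $X^W$ of traces, and each condition holds or fails over $W$.

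Let $\theta_1,\dots,\theta_l$ list the arguments of the task terms in a condition $\kappa$, with repetitions. The \emph{type} $t(w)\in\{0,1\}^l$ records which of the sets $\theta_i^W$ contain $w$. For $\tau\in\{0,1\}^l$, let $\theta^\tau$ be the conjunction of the $\theta_i$ with $\tau_i=1$ and the $\neg\theta_i$ with $\tau_i=0$. By Proposition~\ref{prop:transfer}, $\kappa$ holds over $W$ iff it holds over $T=t(W)$, where the $i$th argument is read as $\{\tau\in T\mid\tau_i=1\}$. Define $\cond\kappa$ to be the disjunction of the formulas
$$\bigwedge_{\tau\in T}\neg\U\neg\theta^\tau\land\bigwedge_{\tau\notin T}\U\neg\theta^\tau$$
for all non-empty $T\subseteq\{0,1\}^l$ over which $\kappa$ holds. Then $\cond\kappa$ is true in a model iff $\kappa$ holds there. The construction commutes with substitution. It is effective for regular constraints, since inclusion and totality are decidable for regular languages.

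Next we show that boundedly many plan lengths suffice for the conditions we need.

\begin{proposition}\label{prop:pump}
For every finite signature $\Sig$ of regular constraints one can compute a number $N$ with the following property. For every $n$ there is $m\leq N$, and for every $i\leq m$ there is $j\leq n$, such that for all $\Sig$-tasks $K,K',K''$ over any non-empty $W$:
\begin{enumerate}
\item $K\cap I_m$ is total iff $K\cap I_n$ is total;
\item $(K\cap I_m)|_i\subseteq K'$ iff $(K\cap I_n)|_j\subseteq K'$;
\item $(K\cap I_m)|_i;K''\subseteq K'$ iff $(K\cap I_n)|_j;K''\subseteq K'$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $d$ be the largest arity in $\Sig$. Passing to types, we may assume that $W\subseteq\{0,1\}^{3d+3}$. This leaves finitely many configurations $(W,K,K',K'')$. Fix one.

The inclusions on the right of (2) and (3) have the form $(K\cap I_n)|_j\subseteq J$, where $J$ is $K'$ or $\{x\mid\{x\};K''\subseteq K'\}$. The latter set is effectively regular. It has the same aborted traces as $K'$, and membership of a complete trace $uw$ can be decided from $w$ and the state that a deterministic automaton for $K'$ reaches on $u$.

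For a set $X$ of traces, let $\hat X$ be the language obtained by allowing a final $\dagger$ to be repeated. Padding with $\dagger$ identifies $I_n$ with the words of length $n+1$ in $W^+\dagger^*$. Under this identification, $|_j$ takes the prefix of length $j+1$. Therefore:
\begin{itemize}
\item $K\cap I_n$ is total iff for each $w\in W$ there is a word $u$ of length $n$ with $wu\in\hat K$;
\item $(K\cap I_n)|_j\not\subseteq J$ iff there are $w\in W$ and words $u,v$ of lengths $j$ and $n-j$ with $wuv\in\hat K$ and $wu\notin\hat J$.
\end{itemize}
Let $h$ be a homomorphism to a finite monoid that recognizes $\hat K$ and both languages $\hat J$. Put $Z=h(W\cup\{\dagger\})$, so that $Z^l$ is the image of the set of words of length $l$. The first statement depends on $n$ only through $Z^n$. The second depends on $n,j$ only through $Z^j$ and $Z^{n-j}$.

The subsets of a finite monoid form a finite monoid, so $Z^e=Z^{2e}$ for some $e\geq1$. Taking a common multiple, choose one $e$ for all configurations. Then $Z^l=Z^{l+e}$ whenever $l\geq e$. Put $N=3e$. If $n\leq N$, take $m=n$ and $j=i$. Otherwise take $m\equiv n\pmod e$ with $2e\leq m<3e$. If $i\geq e$, put $j=i+n-m$. If $i<e$, then $m-i\geq e$, and we put $j=i$. In all cases $Z^m=Z^n$, $Z^i=Z^j$ and $Z^{m-i}=Z^{n-j}$.
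\end{proof}

For an expression $X$ and task terms $\gamma,\beta$, put
$$\Use(X,\gamma,\beta):=\bigl(\cond{X\subseteq\beta}\lor(\cond{X;\gamma\subseteq\beta}\land\Kh\,\gamma)\bigr)\to\Kh\,\beta.$$
This says that the agent can use $X$ to achieve $\beta$, either alone or followed by a witness for $\gamma$.

\begin{definition}[Deductive System $\SK$]
Let $\Sig$ be a finite signature of regular constraints, and let $N$ be as in Proposition~\ref{prop:pump}. The system $\SK$ is given in Table~\ref{tab:system}. Each line containing task terms stands for one axiom per choice of their constraints, with pairwise distinct proposition letters in all their argument places.
\end{definition}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|ll|}\hline
\multicolumn{2}{|l|}{\textbf{Axioms}}\\
\ax{TAUT}&a finite axiomatization of propositional logic\\
\ax{DISTU}&$\U p\land\U(p\to q)\to\U q$\\
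\ax{TU}&$\U p\to p$\\
\ax{4U}, \ax{5U}&$\U p\to\U\U p$,\qquad $\neg\U p\to\U\neg\U p$\\
\ax{4KhU}, \ax{5KhU}\quad&$\Kh\,\alpha\to\U\Kh\,\alpha$,\qquad $\neg\Kh\,\alpha\to\U\neg\Kh\,\alpha$\\
\ax{FREE}&$\Use(I_0,\gamma,\beta)\land\Use(I_1,\gamma,\beta)$\\
\ax{CUT}&$\displaystyle\Kh\,\alpha\to\bigvee_{m\leq N}\Bigl(\cond{\alpha\cap I_m\text{ total}}\land\bigwedge_{i\leq m}\Use((\alpha\cap I_m)|_i,\gamma_m,\beta_m)\Bigr)$\\
\multicolumn{2}{|l|}{\textbf{Rules}}\\
\multicolumn{2}{|c|}{\ax{MP}\ $\dfrac{\phi\quad\phi\to\psi}{\psi}$\qquad\ax{NECU}\ $\dfrac{\phi}{\U\phi}$\qquad\ax{SUB}\ $\dfrac{\phi}{\phi[\psi/p]}$}\\[2ex]\hline
\end{tabular}
\caption{System $\SK$}\label{tab:system}
\end{table}

The system is finite and can be computed from automata for $\Sig$. As usual, $\Theta\vdash\phi$ means that some finite conjunction of members of $\Theta$ provably implies $\phi$. A system is \emph{strongly complete} if $\Theta\vdash\phi$ whenever $\phi$ holds at every state satisfying $\Theta$.

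\begin{remark}
The rules are those of $\mathbb{SKHM}$. The characteristic axiom of that system,
$$\Khm(p,o,q)\land\neg\Khm(p,\bot,q)\to\Khm(p,\bot,o),$$
distinguishes short witnesses from long ones, and extracts the first step of a long one. \ax{CUT} extends this idea to $N+1$ lengths and all prefixes. Since its disjuncts have separate terms $\gamma_m,\beta_m$, it forces one length to work for all tasks at once (Proposition~\ref{prop:length}).
\end{remark}

\begin{theorem}\label{thm:sound}
For every finite signature $\Sig$ of regular constraints, $\SK$ is sound.
\end{theorem}
\begin{proof}
Only \ax{FREE} and \ax{CUT} need an argument. Fix a model $\M$. If $\Run(\sigma)\subseteq X^\M$ for some plan $\sigma$, then $\Use(X,\gamma,\beta)$ is true. Indeed, by (\ref{eq:run}), its antecedent makes either $\sigma$, or $\sigma$ followed by a witness for $\gamma$, a witness for $\beta$. Applying this to the empty plan and to a single action gives \ax{FREE}.

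For \ax{CUT}, let $\sigma$ be a witness for $\alpha$ of length $n$, and take $m$ from Proposition~\ref{prop:pump}. The set $\alpha^\M\cap I_n$ includes $\Run(\sigma)$ and so is total. Hence $\alpha^\M\cap I_m$ is total. Given $i\leq m$, take the corresponding $j\leq n$. By (\ref{eq:run}), $\Run(\sigma_j)\subseteq(\alpha^\M\cap I_n)|_j$, so $\Use((\alpha\cap I_n)|_j,\gamma_m,\beta_m)$ is true. By Proposition~\ref{prop:pump}, this formula is equivalent to $\Use((\alpha\cap I_m)|_i,\gamma_m,\beta_m)$.
\end{proof}

\section{Completeness}\label{sec:completeness}
Throughout this section, $\Sig$ is finite and resumable. By Proposition~\ref{prop:regular} its constraints are regular, so $\SK$ is defined.

From \cite{Wang15,LW17} we take the idea of building one model for each maximal consistent set (MCS), and from \cite{LW17} the idea of attaching markers to states. For every task that the agent should know how to achieve, we choose a length and supply a plan whose runs realize \emph{all} traces of that length allowed by the task. Any plan then realizes all traces in some composition of prefixes of these behaviours. Resumability lets us reason about such a composition one factor at a time.

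Fix an MCS $\Gamma$. Let $W$ be the set of MCSs that agree with $\Gamma$ on all formulas of the forms $\U\theta$ and $\Kh\,\alpha$. Put $\theta^W=\{\Delta\in W\mid\theta\in\Delta\}$. The first part of the next proposition is as in \cite{Wang15,LW17}.

\begin{proposition}\label{prop:U}
$\U\theta\in\Gamma$ iff $\theta^W=W$. Consequently, $\cond\kappa\in\Gamma$ iff $\kappa$ holds over $W$.
\end{proposition}
\begin{proof}
If $\U\theta\in\Gamma$, then every $\Delta\in W$ contains $\U\theta$, and hence $\theta$ by \ax{TU}. Conversely, suppose $\theta^W=W$. Let $\Lambda$ consist of the members of $\Gamma$ of the forms $\U\eta$, $\neg\U\eta$, $\Kh\,\alpha$ and $\neg\Kh\,\alpha$. Every MCS including $\Lambda$ is in $W$. So $\vdash\lambda_1\land\dots\land\lambda_k\to\theta$ for some $\lambda_i\in\Lambda$. By \ax{NECU} and \ax{DISTU}, $\vdash\U\lambda_1\land\dots\land\U\lambda_k\to\U\theta$. The axioms \ax{4U}, \ax{5U}, \ax{4KhU} and \ax{5KhU} put each $\U\lambda_i$ in $\Gamma$, so $\U\theta\in\Gamma$.

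In particular, $\U\neg\theta^\tau\in\Gamma$ iff no member of $W$ has type $\tau$. The second claim now follows from the definition of $\cond\kappa$.
\end{proof}

\begin{definition}
A set $X$ of traces over $W$ is \emph{usable} if it is denoted by an expression and, for all task terms $\gamma,\beta$:
\begin{itemize}
\item if $X\subseteq\beta^W$, then $\Kh\,\beta\in\Gamma$;
\item if $X;\gamma^W\subseteq\beta^W$ and $\Kh\,\gamma\in\Gamma$, then $\Kh\,\beta\in\Gamma$.
\end{itemize}
\end{definition}

By Proposition~\ref{prop:U}, an expression $X$ denotes a usable set iff $\Use(X,\gamma,\beta)\in\Gamma$ for all $\gamma,\beta$. Thus $I_0$ and $I_1$ are usable by \ax{FREE}.

\begin{proposition}\label{prop:length}
If $\Kh\,\alpha\in\Gamma$, then there is $m\leq N$ such that $\alpha^W\cap I_m$ is total and $(\alpha^W\cap I_m)|_i$ is usable for every $i\leq m$.
\end{proposition}
\begin{proof}
Suppose not. For each $m\leq N$ such that $\alpha^W\cap I_m$ is total, choose $i\leq m$ and terms $\gamma_m,\beta_m$ with $\Use((\alpha\cap I_m)|_i,\gamma_m,\beta_m)\notin\Gamma$. For the other $m$, put $\gamma_m=\beta_m=\alpha$. By \ax{SUB}, the corresponding instance of \ax{CUT} is in $\Gamma$. Its antecedent is in $\Gamma$, but by these choices and Proposition~\ref{prop:U} none of its disjuncts is. This is a contradiction.
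\end{proof}

\begin{proposition}\label{prop:product}
Let $X_1,\dots,X_k$ be usable behaviours of positive length, where $k\geq0$. If $X_1;\dots;X_k\subseteq\beta^W$, then $\Kh\,\beta\in\Gamma$. Here the empty composition is $I_0$.
\end{proposition}
\begin{proof}
We use induction on $k$, for all $\beta$ simultaneously. The cases $k=0$ and $k=1$ hold because $I_0$ and $X_1$ are usable.

Let $k\geq2$ and $Y=X_2;\dots;X_k$. Choose expressions for the $X_i$. Let $t$ be the type map for the arguments of $\beta$ and of the task terms in these expressions, and let $T=t(W)$. By Proposition~\ref{prop:transfer}, $X_1$ and $Y$ are inverse images of behaviours $X'$ and $Y'$ of positive length over the finite set $T$. Likewise, $\beta^W$ is the inverse image of a $\Sig$-task $K$, and $X';Y'\subseteq K$.

Resumability gives a $\Sig$-task $K'$ with $Y'\subseteq K'$ and $X';K'\subseteq K$. For each $A\subseteq T$ we have $t^{-1}A=(\bigvee_{\tau\in A}\theta^\tau)^W$. So $t^{-1}K'=\gamma^W$ for some task term $\gamma$, and we obtain $Y\subseteq\gamma^W$ and $X_1;\gamma^W\subseteq\beta^W$. The induction hypothesis gives $\Kh\,\gamma\in\Gamma$. Since $X_1$ is usable, $\Kh\,\beta\in\Gamma$.
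\end{proof}

For each $\alpha$ with $\Kh\,\alpha\in\Gamma$, fix a number $m_\alpha$ as in Proposition~\ref{prop:length}, and put $X_\alpha=\alpha^W\cap I_{m_\alpha}$. The \emph{blocks} are those $\alpha$ with $m_\alpha\geq1$, together with a default block $*$, for which $m_*=1$ and $X_*=I_1$. For every block $b$ and $1\leq j\leq m_b$, the set $X_b|_j$ is a usable behaviour of length $j$.

A \emph{selector} is a function $f$ that assigns to each block $b$ and each $\Delta\in W$ a trace $f(b,\Delta)\in X_b$ beginning with $\Delta$. Since the $X_b$ are total, each trace of each $X_b$ is picked by some selector.

\begin{definition}[Canonical Model]
The states of $\M^c_\Gamma$ are the pairs $s=(x,F)$, where $x$ is a trace over $W$ and $F$ is an infinite sequence of selectors. The \emph{label} $\Lab(s)$ is the first letter of $x$, and $p$ is true at $s$ iff $p\in\Lab(s)$. The state is \emph{idle} if $x$ consists of a single letter.

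Put $\nxt(\Delta y,F)=(y,F)$ if $y$ is a trace, and leave it undefined if $y$ is $\epsilon$ or $\dagger$. The actions are the following partial functions.
\begin{itemize}
\item For each block $b$, the action $a_b$ sends $s=(x,fF)$ to $\nxt(f(b,\Lab(s)),F)$.
\item The action $c$ agrees with $a_*$ on idle states and with $\nxt$ on all other states.
\end{itemize}
\end{definition}

So $a_b$ consumes a selector to start a new trace, and $c$ continues the current one. There are countably many actions, and we name them by a surjection from $\Act$. Duplicate names do not affect the family of sets $\Run(\sigma)$. The model is deterministic, and $\Lab$ maps its states onto $W$.

\begin{proposition}\label{prop:runs}
In $\M^c_\Gamma$:
\begin{enumerate}
\item $\Lab(\Run(a_bc^{m_b-1}))\subseteq X_b$ for every block $b$;
\item for every plan $\sigma$ there are blocks $b_1,\dots,b_k$ and numbers $1\leq j_i\leq m_{b_i}$ with
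$X_{b_1}|_{j_1};\dots;X_{b_k}|_{j_k}\subseteq\Lab(\Run(\sigma))$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $s$ be a state with selector sequence $fF$, let $x=f(b,\Lab(s))$, and let $1\leq j\leq m_b$. Since $x\in I_{m_b}$, induction on $j$ gives the following.
\begin{quote}
$(\ast)$ The unique run of $a_bc^{j-1}$ from $s$ has $\Lab$-image $x|_j$. If it is complete, it ends in $(x',F)$, where $x'$ is $x$ without its first $j$ letters. This state is idle iff $j=m_b$.
\end{quote}
The last clause ensures that $c$ acts as $\nxt$ in the induction step. Item (1) is the case $j=m_b$.

For (2), the empty plan is covered by $k=0$. Otherwise cut $\sigma$ into segments from left to right. A segment starts with the next unread action. Its block is $b$ if this action is $a_b$, and $*$ if it is $c$. The segment then takes as many immediately following occurrences of $c$ as it can without exceeding the length $m_b$ of its block. Let $b_i$ and $j_i$ be the block and the length of the $i$th segment. If this segment starts with $c$, then either $i=1$ or $j_{i-1}=m_{b_{i-1}}$.

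Let $y\in X_{b_1}|_{j_1};\dots;X_{b_k}|_{j_k}$. Then $y$ is obtained by joining traces $x_1|_{j_1},\dots,x_l|_{j_l}$ with $x_i\in X_{b_i}$. All but possibly the last are complete, and the last is aborted if $l<k$. Choose selectors $f_1,f_2,\dots$ such that $f_i$ picks $x_i$ for $b_i$ when $i\leq l$. Execute $\sigma$ from the idle state $(\Delta,f_1f_2\dots)$, where $\Delta$ is the first letter of $y$.

By $(\ast)$ and induction on $i\leq l$, the $i$th segment starts in a state whose label is the first letter of $x_i$ and whose next selector is $f_i$. If the segment starts with $c$, this state is idle, so $c$ acts as $a_*$. In either case the segment contributes $x_i|_{j_i}$. Hence the run has image $y$.
\end{proof}

\begin{lemma}[Truth Lemma]
For all formulas $\phi$ and states $s$, we have $\M^c_\Gamma,s\vDash\phi$ iff $\phi\in\Lab(s)$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. Letters and Boolean connectives are immediate. The case of $\U$ follows from Proposition~\ref{prop:U} and the surjectivity of $\Lab$.

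Let $\phi=\Kh\,\beta$. By the induction hypothesis, $\sigma$ is a witness for $\beta$ iff $\Lab(\Run(\sigma))\subseteq\beta^W$. Also, $\Kh\,\beta\in\Lab(s)$ iff $\Kh\,\beta\in\Gamma$.

\textbf{Left to Right:} If $\beta$ has a witness, then by Proposition~\ref{prop:runs}(2) the set $\beta^W$ includes a composition of usable behaviours of positive length. Proposition~\ref{prop:product} gives $\Kh\,\beta\in\Gamma$.

\textbf{Right to Left:} Let $\Kh\,\beta\in\Gamma$. If $m_\beta=0$, then $\beta^W\cap I_0$ is total, so $I_0\subseteq\beta^W$ and the empty plan is a witness. Otherwise $\beta$ is a block, and $a_\beta c^{m_\beta-1}$ is a witness by Proposition~\ref{prop:runs}(1).
\end{proof}

Every consistent set is included in some MCS $\Gamma$, and is therefore satisfied at any state of $\M^c_\Gamma$ with label $\Gamma$. This proves our main theorem.

\begin{theorem}\label{thm:complete}
For every finite resumable signature $\Sig$, the finite system $\SK$ is strongly complete for the class of all models, and also for the class of deterministic models.
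\end{theorem}

Theorems~\ref{thm:sound} and~\ref{thm:complete}, together with Propositions~\ref{prop:examples} and~\ref{prop:regular}, give:

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item For every finite signature $\Sig$ of regular constraints, one can compute a regular constraint $D$ and a finite, sound and strongly complete system for $\Sig\cup\{D\}$. In particular, the logic of $\Sig$ is compact.
\item Every signature formed from $\Mt$, $\Mt^w$ and their binary versions has a finite, sound and strongly complete system without further constraints.
\end{enumerate}
\end{corollary}

For $\Sig=\{\Mt\}$, replacing $\U$ by its definition gives a finite strongly complete system in the language of \cite{LW17}, although with larger axioms than those of $\mathbb{SKHM}$.

\section{Limits of Axiomatizability}\label{sec:limits}
Corollary~\ref{cor:main}(1) assumes finiteness and regularity, and it enlarges the signature. We show that none of these three features can simply be removed. For finiteness, the set
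$$\{\Khm(p,\top,q)\}\cup\{\neg\Kh_{\{n\}}(p,q)\mid n\in\Nat\}$$
is unsatisfiable, while each finite subset holds in a sufficiently long path from $p$ to $q$. So compactness can fail for infinitely many regular constraints.

We turn to the enlargement. A \emph{finite Hilbert system} has finitely many axioms and finitely many rules $\phi_1,\dots,\phi_r/\psi$, which may be used in all substitution instances, and it may have \ax{SUB}. Write $\Kh_{\neq5}$ for $\Kh_{\Nat\setminus\{5\}}$. The proof below encodes a long odd cycle. Graph colouring has been used before to refute finite axiomatizability in modal logic, for instance in \cite{Hughes90}.

\begin{theorem}\label{thm:nonfinite}
No finite Hilbert system in the language of $\{\Mt,\Len_{\Nat\setminus\{5\}}\}$ derives exactly the valid formulas of that language.
\end{theorem}
\begin{proof}
Suppose that there is such a system.

\textbf{Removing the rules.} Consider a rule $\phi_1,\dots,\phi_r/\psi$, and let $\phi$ be the conjunction of its premises. If no substitution instance of $\phi$ is valid, the rule is never used. Otherwise let $\rho(\phi)$ be valid, and form the L\"owenheim substitution
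$$\rho'(p)=(\U\phi\land p)\lor(\neg\U\phi\land\rho(p)).$$
In models of $\U\phi$ it changes no truth set, and in all other models it has the same effect as $\rho$. So each $\rho'(\phi_i)$ is valid and hence derivable. Then $\rho'(\psi)$ is derivable and hence valid. It follows that $\U\phi_1\to(\cdots\to(\U\phi_r\to\psi))$ is valid, and this axiom simulates the rule with the help of \ax{MP}, \ax{NECU} and \ax{SUB}. We may therefore assume that these three are the only rules. Let $k\geq1$ bound the number of letters in each axiom, and fix $n>2^k$.

\textbf{A valid formula.} Let $\mathcal G$ be the directed graph with vertex set $V=\{u_i,s_i,t_i,v_i\mid1\leq i\leq n\}\cup\{o\}$ and edges
$$u_i\to s_i\to t_i\to v_i\ \ (i\leq n),\qquad s_{i+1}\to t_i\ \ (i<n),\qquad s_1\to o\to t_n.$$
There is at most one directed path from any vertex to any other, and there is no directed cycle. The only undirected cycle is $s_1,t_1,s_2,\dots,s_n,t_n,o$. Using distinct letters $p_x$ for $x\in V$, put
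$$\theta=\bigwedge_{x\to y}\Khm(p_x,\top,p_y)\land\bigwedge_{x\to y\to z}\neg\Kh_{\neq5}(p_x,p_z).$$
Suppose that $\theta$ is true in a model. Choose a witness for each edge $xy$, and let $\ell(xy)$ be its length. Concatenating witnesses shows that $\ell(xy)+\ell(yz)=5$ whenever $x\to y\to z$. The two edges leaving $s_i$ both follow $u_is_i$, so they have equal lengths. The two edges entering $t_i$ both precede $t_iv_i$, so they have equal lengths too. Hence
$$\ell(s_1o)=\ell(s_1t_1)=\ell(s_2t_1)=\dots=\ell(s_nt_n)=\ell(ot_n).$$
But $\ell(s_1o)+\ell(ot_n)=5$ is odd. Thus $\neg\theta$ is valid.

\textbf{An evaluation refuting it.} For $A,B,G\subseteq V$ define:
\begin{itemize}
\item $P(A,B,G)$ iff either $A\subseteq G$, or $A$ is a singleton, $B=V$, and a directed path leads from $A$ into $G$;
\item $P'(A,G)$ iff either $A\subseteq G$, or $A$ is a singleton and a directed path whose number of edges is not two leads from $A$ into $G$.
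\end{itemize}
An assignment of subsets of $V$ to the letters extends to all formulas as follows. Boolean connectives are set operations. A formula headed by $\U$, $\Khm$ or $\Kh_{\neq5}$ gets value $V$ if its argument has value $V$, or the values of its arguments satisfy $P$, or they satisfy $P'$, respectively. Otherwise it gets value $\emptyset$.

Call a formula \emph{good} if its value is $V$ under every assignment. The three rules preserve goodness. Under $p_x\mapsto\{x\}$ the formula $\theta$ has value $V$, so $\neg\theta$ is not good. It remains to show that all axioms are good.

\textbf{Models that almost agree with the evaluation.} Let $\mathcal G_i$ be $\mathcal G$ without the edge $u_is_i$, and define $P_i,P'_i$ from $\mathcal G_i$ in the same way. No edge enters $u_i$, so these relations agree with $P,P'$ whenever $A\neq\{u_i\}$.

In $\mathcal G_i$ no edge enters $s_i$. Splitting $s_i$ into two vertices, one for each outgoing edge, therefore preserves the pairs of consecutive edges and leaves a forest. Colour its vertices properly with $2$ and $3$, and let $\ell(e)$ now be the colour of the source of $e$. Consecutive edges then have lengths summing to $5$.

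The states of $\M_i$ are the vertices and the triples $(e,j,y)$, where $e$ is an edge of $\mathcal G_i$, $0<j<\ell(e)$ and $y\in V$. Put $\pi(y)=\pi(e,j,y)=y$. For each edge $e$ from $x$ to $x'$ there are the following transitions, and there are no others.
\begin{itemize}
\item An action $a_e$ leads from every state in $\pi^{-1}(x)$ to every $(e,1,y)$.
\item An action $c$ leads from $(e,j,y)$ to every $(e,j+1,y')$ if $j+1<\ell(e)$, and to $x'$ otherwise.
\end{itemize}
We claim that, on inverse images under $\pi$ of subsets of $V$, the operators $\Khm$ and $\Kh_{\neq5}$ of $\M_i$ are given by $P_i$ and $P'_i$.

If $A\subseteq G$, the empty plan is a witness for both. Otherwise $A\neq\emptyset$ and $G\neq V$, and a witness must be non-empty. Its first action must be executable throughout $\pi^{-1}A$. So it is some $a_e$, and $A$ consists of the source of $e$. After $a_ec^{j-1}$ with $j<\ell(e)$, the reachable states are all the $(e,j,y)$. The plan cannot end here, because $G\neq V$, and only $c$ is executable at all these states. After $a_ec^{\ell(e)-1}$, the only reachable state is the target of $e$. There the plan ends or the argument repeats.

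The candidate witnesses are thus the concatenations of the words $a_ec^{\ell(e)-1}$ along non-empty paths from the singleton $A$. Such a plan never aborts from $\pi^{-1}A$, and it ends at the last vertex of the path. Its intermediate states project onto $V$. Its length is $2$ or $3$ for one edge, $5$ for two edges, and at least $6$ for more. This proves the claim.

\textbf{The axioms are good.} Take an axiom and an assignment $g$. The values of all its subformulas lie in the Boolean algebra generated by the values of its letters. This algebra has at most $2^k<n$ atoms, so it omits some $\{u_i\}$. Make each letter $p$ true exactly on $\pi^{-1}g(p)$ in $\M_i$. By the claim and induction, the truth set of each subformula is the inverse image of its value. The axiom is valid and $\pi$ is onto, so its value is $V$.

Hence every derivable formula is good, and the valid formula $\neg\theta$ is not derivable.
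\end{proof}

Without regularity, no enlargement need help. Recall that a logic has a sound and strongly complete finitary system, with no restriction on its set of axioms, iff it is compact.

\begin{theorem}\label{thm:periodic}
For $H\subseteq\Nat$, the logic of $\{\Mt,\Len_H,\Len_{\Nat\setminus H}\}$ is compact iff $H$ is ultimately periodic. If $H$ is not ultimately periodic, no signature including these constraints has a sound and strongly complete finitary system.
\end{theorem}
\begin{proof}
If $H$ is ultimately periodic, the three constraints are regular and Corollary~\ref{cor:main} applies.

Otherwise the sets $H_n=\{m\mid n+m\in H\}$ are pairwise distinct. Let $\Omega$ be the set of their accumulation points in the Cantor space $2^\Nat$. It is non-empty and closed. The shift is continuous and sends $H_n$ to $H_{n+1}$, so it maps $\Omega$ into itself. If $\Omega$ contains some $H_n$, it therefore contains all later ones. In that case $\Omega$ has no isolated points and is uncountable. So in any case some $E\in\Omega$ differs from every $H_n$.

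Let $\Theta$ consist of $\neg\U\neg p$, $\Khm(p,\top,r_0)$, and the formulas
$$\begin{array}{ll}
\Khm(r_m,\bot,r_{m+1})\land\U\neg(r_m\land r_{m+1})\quad&\text{for }m\in\Nat,\\
\neg\Kh_H(p,r_m)&\text{for }m\notin E,\\
\neg\Kh_{\Nat\setminus H}(p,r_m)&\text{for }m\in E.
\end{array}$$
Given a finite subset of $\Theta$, choose $n$ such that $H_n$ agrees with $E$ on all indices $m$ occurring in it. The subset is true in the model on $\Nat$ where every action is the successor function, $p$ holds only at $0$, and $r_m$ holds only at $n+m$.

Suppose that all of $\Theta$ is true in a model. Then $p$ and every $r_m$ hold somewhere, so each witness for $\Khm(r_m,\bot,r_{m+1})$ has length exactly one. Let $n$ be the length of a witness for $\Khm(p,\top,r_0)$. For every $m$, concatenation gives a witness of length $n+m$ for $\Khm(p,\top,r_m)$. The negative formulas now force $m\in E$ iff $n+m\in H$. Thus $E=H_n$, a contradiction. The same set $\Theta$ refutes compactness in every larger signature.
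\end{proof}

Lohrey and Zetzsche \cite{LZ14} proved that a class of languages which is closed under Boolean operations and rational transductions, and contains a non-regular language, includes the whole arithmetical hierarchy. Such a class contains the three constraints of Theorem~\ref{thm:periodic} for $H$ the set of squares. Together with Corollary~\ref{cor:main}, this gives:

\begin{corollary}
Let $\mathcal L$ be a class of languages closed under Boolean operations and rational transductions. All finite signatures drawn from $\mathcal L$ have compact logics iff $\mathcal L$ contains only regular languages.
\end{corollary}

\section{Conclusions}\label{sec:conclusions}
We have extended the completeness theorem of Li and Wang to every finite resumable signature, and thereby, with one auxiliary operator, to every finite set of regular constraints. Besides the axioms for the universal modality and introspection, two schemes with finitely many instances suffice. The auxiliary operator is sometimes indispensable, and for non-regular constraints strong completeness can be impossible.

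Several questions remain. We have shown that resumability is sufficient for a finite axiomatization without auxiliary operators, but we have no exact criterion. Nor do we classify individual non-regular constraints, some of which are harmless: a constraint containing all one-letter traces gives an operator that is always true. Our general axioms are very large, and short ones for particular constraints would be useful. Finally, the canonical model relies on linear plans and infinitely many actions, so contingent plans and fixed finite sets of actions are not covered.

\end{document}
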